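# The Number of Strategies Needed to Control a Perturbed Markov Decision Process

Claude

*Autonomous unpublished manuscript*

***Abstract*—By the limit control principle of Abbad and Filar, one strategy is nearly optimal in an additively perturbed Markov decision process for all sufficiently small ϵ. We ask how many strategies are needed when ϵ may take any admissible value. Consider the limiting average criterion, rewards in [0, 1], N states, at most two actions per state, and a fixed tolerance β ∈ (0, 1). In the worst case $2^{\Theta(N)}$ stationary strategies are needed. For history-dependent strategies the worst case lies between $\exp(\Omega(\sqrt N))$ and $\exp(O(\sqrt N\log N))$. Both lower bounds use extremely small transition probabilities, which we show to be unavoidable.**

## I. Introduction

The long-run behavior of a Markov chain can be very sensitive to its transition probabilities, as Schweitzer [16] observed. Abbad and Filar [1] studied the consequences for a finite Markov decision process (MDP) with transition law $p+\epsilon d$. They proved that one deterministic strategy is optimal on some interval $0<\epsilon<\delta$. They also proved the limit control principle: any deterministic solution of the limit problem is nearly optimal for small $\epsilon$. Algorithms and expansions for this regime were developed later [4], [5]. For the related limit in the discount factor, recent bounds on the threshold appear in [3].

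A controller who does not know $\epsilon$ will not, in general, know whether it is below $\delta$. The nearest substitute for the limit control principle is then a short list of strategies, prepared in advance, that contains a nearly optimal one for every $\epsilon$. This note determines how short such a list can be.

The following example shows the difficulty. Suppose that a trial is repeated until it is won or lost. Under action $u$, let the probabilities of winning and losing be proportional to

$$\epsilon/\gamma\qquad\text{and}\qquad(\theta^{u}\epsilon^2+\theta^{-u})/2,$$

where $\gamma$ is small and $\theta$ is much larger than $1/\gamma$. Action $u$ almost always wins if $\epsilon=\theta^{-u}$, and almost always loses if $\epsilon=\theta^{-u\pm1}$. We shall realize $2^n$ such actions with $n$ binary decisions and $2n+6$ states. No stationary strategy is then useful at two of the $2^n$ scales.

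Strategies with memory can estimate $\epsilon$, but may have to make irreversible choices first. Our main result is that they reduce the logarithm of the list length from order $N$ to order $\sqrt N$, up to a factor $\log N$, and no further. Informally, a repeated trial with $k$ states distinguishes $2^{\Theta(k)}$ scales, while $N/k$ disjoint trials display at most $2^{N/k}$ patterns of success. These numbers balance at $k\approx\sqrt N$.

The closest earlier lower bounds concern exact optimality. A linear program with a parametric objective can have exponentially many optimal vertices; see Murty [12], and [7] for the Goldfarb and Klee–Minty cubes. There the optimal value is convex in the parameter and cannot oscillate. Our first construction borrows the repeated folding found in those examples and in [6], and the use of widely separated coefficients from [2]. Decision problems for parametric MDP's are studied in [9], and single strategies for several models in [15]. We know of no earlier bound for the present question, in terms of $N$ and the number of actions, that improves on counting all deterministic strategies.

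Section II fixes the notation, and Section III gives the lower bounds. Section IV bounds the number of essentially different vectors of optimal rewards. Section V constructs strategies for a model in which the disturbance is visible. Section VI reduces the general case to that model.

## II. Definitions and Preliminaries

The state space $S$ has $N\ge2$ elements. Each state has at most $m$ actions, and the rewards $r(s,a)$ lie in $[0,1]$. The process $\Gamma_\epsilon$ has transition law
$$p_\epsilon(y|s,a)=p(y|s,a)+\epsilon\, d(y|s,a),\qquad 0\le\epsilon\le\epsilon_0 .$$
After rescaling $d$ we may take $\epsilon_0=1$. With $t=\epsilon/(1-\epsilon)$,
$$p_\epsilon=\frac{p_0+tp_1}{1+t}.\tag{2.1}$$
Thus the set of possible transitions is the same for all $\epsilon\in(0,1)$. Changing $\ln t$ by at most $\xi$ multiplies each transition probability by a factor in $[e^{-\xi},e^{\xi}]$.

As in [1], $C$, $C(S)$ and $C(D)$ are the classes of history-dependent randomized, stationary, and deterministic stationary strategies. If $R_n$ is the reward at time $n$, put
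$$J_\epsilon(s,\pi):=\liminf_{T\to\infty}\frac1{T+1}\sum_{n=0}^TE^{\epsilon}_{s,\pi}R_n,\qquad J_\epsilon(s):=\max_{\pi\in C}J_\epsilon(s,\pi).$$
We write $P_\epsilon(f)$ for the transition matrix of $f\in C(D)$, and $\|\cdot\|$ for the maximum norm. Two known facts will be used.

i) Every finite MDP has a strategy $f\in C(D)$ that is optimal at all states. Its optimal reward vector satisfies $P(f)J=J$, and $P(g)J\le J$ for every $g\in C(D)$ [14, ch. 9].

ii) There are $\delta>0$ and $f\in C(D)$ such that $f$ is optimal in $\Gamma_\epsilon$ for all $\epsilon\in(0,\delta)$ [1, Theorem 3.2].

Let $\beta,\eta\in(0,1)$. A strategy $\pi$ is *$\beta$-optimal at $\epsilon$* if $J_\epsilon(s,\pi)\ge J_\epsilon(s)-\beta$ for all $s$. We study three numbers.

- $K(\beta)$ is the least size of a subset of $C$ that contains a $\beta$-optimal strategy for every $\epsilon\in[0,1]$.
- $K_S(\beta)$ is defined in the same way with $C(S)$ in place of $C$.
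- $M(\eta)$ is the largest size of a subset of $(0,1)$ whose distinct elements satisfy $\|J_\epsilon-J_{\epsilon'}\|>\eta$.

By i), $K(\beta)\le K_S(\beta)\le m^N$. The next estimate is known; compare [13], [17].

*Lemma 2.1:* Let $P,P'$ be stochastic $n\times n$ matrices with $e^{-\xi}P\le P'\le e^{\xi}P$ entrywise. Their Cesàro limits satisfy $\|P^*r-P'^*r\|\le2n\xi$ for all $r\in[0,1]^n$.

*Proof:* Consider the spanning forests of the transition graph that are directed toward their roots, with one root in each ergodic class and no other root. Weight each forest by the product of its transition probabilities. By the Markov chain tree theorem [11], $P^*_{sy}$ is the fraction of the total weight carried by forests in which $s$ has root $y$. Hence $P'^*\ge e^{-2n\xi}P^*$, so $P'^*r\ge P^*r-2n\xi$. Now exchange $P$ and $P'$. □

## III. Lower Bounds

Fix $n\ge1$ and $\gamma\in(0,1/2)$. Put $\theta=2/\gamma^2$, $\bar u=2^{n+1}$ and $\kappa=\theta^{-\bar u}/2$. The *bisection process* has the $2n+6$ states
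$$o,\ o',\ w^+,\ w^-,\qquad x_k,\ y_k\quad(0\le k\le n).$$
The states $w^\pm$ are absorbing. The reward is 1 at $w^+$ and 0 elsewhere, so the average reward is the probability of reaching $w^+$. The other transitions are listed below, and all unassigned probability goes to $o$.

| State | Transitions |
|---|---|
| $o'$ | to $w^-$ with probability $\epsilon$ |
| $x_0$ | to $o'$ with probability $\kappa\epsilon$; to $w^-$ with probability $\kappa$ |
| $y_0$ | to $o'$ with probability $\kappa\theta^{\bar u}\epsilon$; to $w^-$ with probability $\kappa\theta^{-\bar u}$ |
| $x_k$, $k\ge1$ | action 0 leads to $x_{k-1}$; action 1 leads to $y_{k-1}$ |
| $y_k$, $k\ge1$ | to each of $x_{k-1},y_{k-1}$ with probability $1/(\theta^h+\theta^{-h})$, where $h=2^{n+1-k}$ |
| $o$ | to $w^+$ with probability $\kappa\epsilon/\gamma$; to each of $x_n,y_n$ with probability $1/(2\theta+2\theta^{-1})$ |

This law is affine in $\epsilon$ and valid on $[0,1]$. Its deterministic strategies are $f_\sigma$, $\sigma\in\{0,1\}^n$, where $\sigma_k$ is the action at $x_k$.

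*Lemma 3.1:* There is a bijection $u$ from $\{0,1\}^n$ to the odd integers in $(0,\bar u)$ such that, for $\epsilon=\theta^{-z}$ with $z\ge0$,
$$J_\epsilon(o,f_\sigma)=\Big[1+\tfrac\gamma2\big(\theta^{u(\sigma)-z}+\theta^{z-u(\sigma)}\big)\Big]^{-1}.\tag{3.1}$$
This number exceeds $1-\gamma$ if $z=u(\sigma)$, and is less than $\gamma$ if $|z-u(\sigma)|\ge1$.

*Proof:* Put $\ell_u=\theta^u\epsilon^2+\theta^{-u}$. Then
$$\ell_{u-h}+\ell_{u+h}=(\theta^h+\theta^{-h})\ell_u.\tag{3.2}$$
Say that a state has index $u$ if, for all $\epsilon$, it reaches $w^-$ before $o$ with probability $\kappa\ell_u$. The states $x_0,y_0$ have indices $0,\bar u$.

Suppose that the indices of $x_{k-1},y_{k-1}$ are the endpoints of an interval of length $2^{n+2-k}$. By (3.2), the index of $y_k$ is its midpoint. The index of $x_k$ is the endpoint selected by $\sigma_k$. Thus each action selects one half of the current interval.

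After $n$ steps, the $2^n$ strategies give the $2^n$ intervals $[u-1,u+1]$ with $u$ odd. By (3.2) again, an excursion from $o$ ends in $w^-$ with probability $\kappa\ell_u/2$. It ends in $w^+$ with probability $\kappa\epsilon/\gamma$. This gives (3.1). The two bounds follow from $1/(1+\gamma)>1-\gamma$ and $\gamma\theta/2=1/\gamma$. □

Write $\epsilon_\sigma=\theta^{-u(\sigma)}$.

*Theorem 3.1:* For every $\beta\in(0,1)$ and $N\ge8$ there is a perturbed MDP with $N$ states and $m=2$ for which $K_S(\beta)\ge2^{\lfloor N/2\rfloor-3}$.

*Proof:* Take $n=\lfloor N/2\rfloor-3$ and $\gamma=(1-\beta)/2$, and add an isolated absorbing state if $N$ is odd. A stationary strategy $\pi$ defines a product distribution $\nu$ on $\{0,1\}^n$. An excursion from $o$ visits each $x_k$ at most once. Therefore $1/J_\epsilon(o,\pi)$ is the $\nu$-average of the bracket in (3.1).

If $\nu(\sigma)\le1/2$, this average at $\epsilon_\sigma$ exceeds $\gamma\theta^2/4>1/\gamma$. Then $\pi$ loses more than $1-2\gamma=\beta$ at $\epsilon_\sigma$. So each stationary strategy is $\beta$-optimal at no more than one of the $2^n$ points $\epsilon_\sigma$. □

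*Remark 3.1:* For integers $z\in[0,\bar u]$, the optimal reward $J_{\theta^{-z}}(o)$ is alternately below $\gamma$ and above $1-\gamma$. Also, $f_\sigma$ is the only optimal deterministic strategy at $\epsilon_\sigma$. If $\theta$ is a power of 2, the heuristic of [1, Proposition 3.2] with $\epsilon_i=2^{-i}$ therefore passes through every deterministic strategy.

*Theorem 3.2:* For every $\beta\in(0,1)$ there is $c>0$ such that, for all sufficiently large $N$, some perturbed MDP with $N$ states and $m=2$ has $K(\beta)\ge e^{c\sqrt N}$ and $M(\beta)\ge e^{c\sqrt N}$.

*Proof:* Put $\gamma=(1-\beta)/4$, and fix an integer $l$ with $2^{-l}\le\gamma$. Let $n=lb$, and split each $\sigma\in\{0,1\}^n$ into blocks $\sigma^1,\dots,\sigma^b$ of length $l$.

For each $i\le b$ and $v\in\{0,1\}^l$, take a copy of the bisection process in which the actions of block $i$ are fixed to $v$. Call its origin $o_{i,v}$. By Lemma 3.1 and fact i),
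$$J_{\epsilon_\sigma}(o_{i,v})>1-\gamma\ \text{ if }v=\sigma^i,\qquad J_{\epsilon_\sigma}(o_{i,v})<\gamma\ \text{ otherwise.}\tag{3.3}$$
Add an initial state $s_0$ that selects $i$ uniformly at random. The controller then chooses $v$ by descending a binary tree of depth $l$, and enters $o_{i,v}$. There are at most $10\,l\,2^lb^2$ states. By (3.3), $M(\beta)\ge2^{lb}$ and $J_{\epsilon_\sigma}(s_0)>1-\gamma$ for all $\sigma$.

Let $\pi\in C$, and let $\nu_i(v)$ be the probability that $\pi$, started at $s_0$, chooses $v$ given $i$. No transition before this choice depends on $\epsilon$, so neither does $\nu_i$. By (3.3),
$$J_{\epsilon_\sigma}(s_0,\pi)\le\gamma+\frac1b\sum_{i=1}^b\nu_i(\sigma^i).$$
If $\pi$ is $\beta$-optimal at $\epsilon_\sigma$, the average on the right exceeds $2\gamma$. For uniformly random $\sigma$, its terms are independent, lie in $[0,1]$, and have mean $2^{-l}\le\gamma$. By Hoeffding's inequality [8], this event has probability at most $e^{-2\gamma^2b}$.

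Hence $K(\beta)\ge e^{2\gamma^2b}$. Take $b=\lfloor(N/(10\,l\,2^l))^{1/2}\rfloor$ and pad with isolated absorbing states. □

The next proposition shows that very small probabilities are necessary in both theorems.

*Proposition 3.1:* If every positive entry of $p_0$ and $p_1$ is at least $\omega$, then
$$K_S(\beta)=O\big(N^2\beta^{-1}\ln(3/(\omega\beta))\big).$$

*Proof:* Let $f\in C(D)$. By (2.1) and the tree theorem, $J_\epsilon(s,f)=\sum a_it^i/\sum b_it^i$, where $0\le a_i\le b_i$, $\sum b_i\le3^N$, and every nonzero $b_i$ is at least $\omega^N$.

Put $t_*=(\beta/2)(\omega/3)^N$. For $0<t\le t_*$, the terms after the lowest one contribute at most a fraction $\beta/2$ of the denominator. Thus $J_\epsilon(s,f)$ is within $\beta/2$ of its limit as $\epsilon\downarrow0$. The strategy of fact ii) is therefore $\beta$-optimal on this range. By symmetry, one strategy also serves all $t\ge1/t_*$.

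In between, use optimal strategies on a grid of mesh $\beta/(4N)$ in $\ln t$, and apply Lemma 2.1. Add one strategy for each of $\epsilon=0,1$. □

## IV. The Vectors of Optimal Rewards

By Remark 3.1, the curve $\epsilon\mapsto J_\epsilon$ can have exponential length. We now show that it can nevertheless be covered by a subexponential number of small balls. The first lemma uses a sampling idea familiar from path algorithms [18].

*Lemma 4.1:* Let $l=\lceil\sqrt N\rceil$. For any finite family of Markov chains on $S$ there is a set $B\subseteq S$, with $|B|\le4\sqrt N\ln(4N^2)$, such that at least half of the chains have the following property. From every initial state, the expected number of distinct states visited before entering $B$ is at most $l+1$.

*Proof:* Put each state in $B$ independently with probability $\rho=\min\{1,\ln(4N^2)/\sqrt N\}$. Fix a chain, and let $V_s$ count the distinct states visited before $B$ from $s$. The trajectory is independent of $B$, so
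$$\Pr(V_s>l)\le(1-\rho)^l\le1/(4N^2).$$
Also $E(V_s\mid B)\le l+N\Pr(V_s>l\mid B)$. By Markov's inequality and a union bound over $s$, the property fails with probability at most $1/4$. The probability that $|B|>4\rho N$ is also at most $1/4$. Averaging over the family proves the lemma. □

*Lemma 4.2:* Suppose that a Markov chain on $S$ reaches $Z\subseteq S$ almost surely from every state. For $s\notin Z$, let $U_s\subseteq S\setminus Z$ consist of the states that are visited before $Z$ with probability at least $1/2$ from $s$. In particular, $s\in U_s$.

Observe the trajectory as follows. Let $Y_0$ be its initial state. If $Y_i=s\notin Z$, let $Y_{i+1}$ be the next state of the trajectory outside $U_s$. Then the expected number of steps that $Y$ takes to reach $Z$ is at most $N^2$.

*Proof:* Fix $s\notin Z$. An excursion from $s$ runs until it returns to $s$ or enters $Z$. Let $\alpha>0$ be the probability that it enters $Z$, and let $\alpha_y$ be the probability that it visits $y\notin Z\cup U_s$.

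Consider the first excursion that visits $y$ or enters $Z$. It visits $y$ with probability at least $\alpha_y/(\alpha_y+\alpha)$. Since $y\notin U_s$, this gives $\alpha_y<\alpha$. Hence an excursion leaves $U_s$ with probability at most $N\alpha$.

Every excursion that enters $Z$ leaves $U_s$. So the first excursion to leave $U_s$ enters $Z$ with probability at least $1/N$, and in that case $Y$ never returns to $s$. By the strong Markov property, $Y$ visits $s$ at most $N$ times in expectation. Now sum over $s$. □

*Theorem 4.1:* There is an absolute constant $c_1$ such that every perturbed MDP of Section II satisfies
$$\ln M(\eta)\le c_1\sqrt N\,\big(\ln m+\ln N\,\ln(2/\eta)\big).$$

*Proof:* Put $k=2(l+1)$ and $\zeta=\eta/(2N^2)$.

*Local functions.* Choose a set $U$ of at most $k$ states and one action in each of them. There are at most $(Nm+1)^k$ choices. With each we associate the following functions of $\epsilon\in(0,1)$.

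- If $U$ is left almost surely from each of its states, take the probabilities of first leaving $U$ at $y$ from $s$, for $s\in U$ and $y\notin U$.
- If $U$ is an ergodic class, take its average reward.

Neither condition depends on $\epsilon$. Each function has values in $[0,1]$ and, by Cramer's rule, is a ratio of polynomials of degree at most $k$. Its total variation is thus at most $2k$. We can therefore partition $(0,1)$ into at most
$$I:=1+2kN^2(Nm+1)^k/\zeta$$
intervals, on each of which the variations of all these functions sum to at most $\zeta$.

*Comparison of two parameters.* Let $\mathcal E\subset(0,1)$ be a set as in the definition of $M(\eta)$. Choose an optimal $f_\epsilon\in C(D)$ for each $\epsilon\in\mathcal E$. Lemma 4.1, applied to the chains $P_\epsilon(f_\epsilon)$, gives a set $B$ that works on a subset $\mathcal E'$ with $|\mathcal E'|\ge|\mathcal E|/2$.

Suppose that $\epsilon,\epsilon'\in\mathcal E'$ lie in one interval of the partition and that $|J_\epsilon-J_{\epsilon'}|\le\eta/2$ on $B$. We claim that $\|J_\epsilon-J_{\epsilon'}\|\le\eta$.

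Let $f=f_\epsilon$, and let $Z$ be the union of $B$ and those ergodic classes of $P_\epsilon(f)$ that miss $B$. Then $Z$ is reached almost surely. By the choice of $B$, each added class has at most $l+1$ states, so its average reward is a local function. Hence
$$J_{\epsilon'}(z)\ge J_\epsilon(z)-\eta/2,\qquad z\in Z.\tag{4.1}$$

Form the sets $U_s$ of Lemma 4.2 for $P_\epsilon(f)$. The choice of $B$ gives $|U_s|\le k$. Use these same sets to observe $P_{\epsilon'}(f)$. The transition probabilities of the two observed chains are values of local functions, so corresponding rows differ by at most $\zeta$ in total variation. By Lemma 4.2, the observed chains can be coupled to enter $Z$ at the same state with probability at least $1-N^2\zeta$.

Let $X_Z$ denote the entry state. By fact i) and (4.1),
$$J_{\epsilon'}(s)\ \ge\ E^{\epsilon'}_{s,f}J_{\epsilon'}(X_Z)\ \ge\ E^{\epsilon}_{s,f}J_\epsilon(X_Z)-\frac\eta2-N^2\zeta\ =\ J_\epsilon(s)-\eta .$$
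Exchanging $\epsilon$ and $\epsilon'$ proves the claim.

*Counting.* Divide $[0,1]$ into $\lceil2/\eta\rceil$ cells of length at most $\eta/2$. By the claim, an element $\epsilon$ of $\mathcal E'$ is determined by its interval and by the cells containing $J_\epsilon(z)$, $z\in B$. Thus $|\mathcal E|\le2I\lceil2/\eta\rceil^{|B|}$, and the bound follows on taking logarithms. □

## V. The Case of a Visible Disturbance

In this section the transition law is
$$\tilde p_t(y|s,a)=\frac{q(y|s,a)+t\lambda(y|s,a)}{1+t\lambda(s,a)},\qquad t>0.\tag{5.1}$$
Here $q$ is a transition law, $\lambda\ge0$, $\lambda(s,a)=\sum_y\lambda(y|s,a)$, and $q$ and $\lambda$ have disjoint supports. A transition in the support of $\lambda$ is called a *signal*. Let $\tilde J_t(s,\pi)$ be the average reward, $v_t$ the optimal reward vector, and $f_t\in C(D)$ an optimal strategy.

A *plan* consists of a set $G\subseteq S$ and deterministic strategies $g$ and $g_x$, $x\in G$. It follows $g$ until the first visit to $G$ and, if that visit is at $x$, follows $g_x$ afterward. A deterministic strategy is a plan with $G=\emptyset$. For a plan $\pi$ and $f\in C(D)$, the strategy $\pi*f$ follows $\pi$ until the first signal and $f$ from then on. It defines a Markov chain on at most $N(N+2)$ states.

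Fix $\gamma\in(0,1)$ and put $\eta=\gamma^2/2$. Let $\mathcal T=\{t_0<t_1<\dots<t_n\}$ satisfy
$$t_0\le\gamma t_i\quad(i\ge1),\qquad\|v_t-v_{t'}\|\le\eta\quad(t,t'\in\mathcal T).\tag{5.2}$$

For $\mu\in\mathcal T$ and $G\subseteq S$, let $\phi(s)$ be the probability, under $f_\mu$ at parameter $\mu$, that a signal occurs no later than the transition that first enters $G$. Put $\phi=0$ on $G$. Call $G$ *fast at $\mu$* if $\phi\le\gamma$ everywhere.

Call an ergodic class of $f_\mu$ *silent* if no signal is possible in it. Its average reward does not depend on $t$, and so equals $v_\mu$ on the class. A trajectory of $f_\mu$ that never signals almost surely ends in a silent class.

The next lemma finds a state from which one strategy works on all shorter time scales. This idea also occurs in the Tauberian argument of Lehrer and Sorin [10].

*Lemma 5.1:* Let $\mu\in\mathcal T\setminus\{t_0\}$, and suppose that $G$ is not fast at $\mu$. Then there is $x\notin G$ such that
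$$\tilde J_t(x,f_\mu*f_t)\ge v_t(x)-3\gamma\qquad\text{for all }t\in\mathcal T\text{ with }t\ge\mu.$$

*Proof:* Let $Q$ and $\Lambda$ be the matrices of $q$ and $\lambda$ under $f_\mu$, and let $\lambda$ also denote the vector of row sums of $\Lambda$. Products and quotients of vectors are taken coordinatewise. Put $u=v_\mu$, $w=v_{t_0}$ and $b=\Lambda u-\lambda u$. Fact i), together with $0\le w\le1$, gives
$$Qu-u=-\mu b,\qquad Qw-w\le t_0(\lambda w-\Lambda w)\le\gamma\mu\lambda.$$
Outside $G$ we have $(1+\mu\lambda)\phi=Q\phi+\mu\lambda$, and on $G$ we have $Q\phi\ge0=\phi$. So $Q\phi-\phi\ge-\mu\lambda$ everywhere. Consequently $F:=u-w+\gamma\phi$ satisfies
$$QF-F\ge-\mu(b+2\gamma\lambda).$$

Let $x$ maximize $F$. On $G$ we have $F\le\eta$, whereas $\max F>\gamma^2-\eta=\eta$. Hence $x\notin G$. For $t\ge\mu$ define
$$\psi=u-2\gamma+\frac{t-\mu}{\mu}\,\big(F-F(x)\big).$$
Then $\psi\le u-2\gamma$, with equality at $x$, and $Q\psi-\psi\ge-t(b+2\gamma\lambda)$. It follows that
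$$Q\psi+t\Lambda u\ \ge\ \psi+t\lambda(u-2\gamma)\ \ge\ (1+t\lambda)\psi.\tag{5.3}$$

Run $f_\mu$ from $x$ at parameter $t$. Let $X_j$ be the state at time $j$, and let $\tau$ be the time at which the first signal is completed. By (5.3), the process equal to $\psi(X_j)$ for $j<\tau$ and to $u(X_\tau)$ for $j\ge\tau$ is a bounded submartingale. Since $\psi\le u$,
$$u(x)-2\gamma\le E\,u(X_{\min(j,\tau)}).$$
On $\{\tau=\infty\}$, $u(X_j)$ converges to the average reward actually earned. On $\{\tau<\infty\}$, switching to $f_t$ earns $v_t(X_\tau)\ge u(X_\tau)-\eta$. Letting $j\to\infty$ gives
$$\tilde J_t(x,f_\mu*f_t)\ge u(x)-2\gamma-\eta\ge v_t(x)-3\gamma.\qquad\square$$

*Lemma 5.2:* Let $G$ be fast at $\mu\in\mathcal T$, and let $t\in\mathcal T$ with $t\le\mu$. Suppose that
$$\tilde J_t(x,g_x*f_t)\ge v_t(x)-3\gamma,\qquad x\in G.\tag{5.4}$$
Then the plan $\pi$ given by $G$, $g=f_\mu$ and the $g_x$ satisfies $\tilde J_t(s,\pi*f_t)\ge v_t(s)-5\gamma$ for all $s$.

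*Proof:* Let $Z$ be the union of $G$ and the silent classes of $f_\mu$ that miss $G$. Let $\alpha_t(z)$ be the probability that $f_\mu$, started at $s$, enters $Z$ at $z$ without a signal. By (5.1), the probability of any path without signals is nonincreasing in $t$. Hence $\alpha_t\ge\alpha_\mu$.

Almost surely, either a signal occurs or $Z$ is reached. Since $G$ is fast, $\sum_z\alpha_\mu(z)\ge1-\gamma$. Fact i) then gives
$$\sum_z\alpha_\mu(z)v_\mu(z)\ge v_\mu(s)-\gamma.$$
The continuation reward of $\pi*f_t$ from $z\in Z$ is nonnegative and at least $v_\mu(z)-\eta-3\gamma$. All other continuation rewards are nonnegative. Thus
$$\tilde J_t(s,\pi*f_t)\ge v_\mu(s)-4\gamma-\eta\ge v_t(s)-5\gamma.\qquad\square$$

*Proposition 5.1:* Under (5.2), there are at most $N+2$ plans such that, for each $t\in\mathcal T$, one of them satisfies $\tilde J_t(s,\pi*f_t)\ge v_t(s)-5\gamma$ for all $s$.

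*Proof:* The plan $f_{t_0}$ serves $t_0$. For the other points, start with $G=\emptyset$ and $i=1$. We maintain (5.4) for all $t\in\mathcal T$ with $t\ge t_i$. While $i\le n$, perform the following round.

1. If $G$ is fast at some $t_j$ with $j\ge i$, take the largest such $j$. Lemma 5.2 gives one plan that serves $t_i,\dots,t_j$. Replace $i$ by $j+1$.
2. If still $i\le n$, then $G$ is not fast at $t_i$. Add to $G$ the state $x$ from Lemma 5.1, with $g_x=f_{t_i}$.

Every round except possibly the last enlarges $G$. There are therefore at most $N+1$ rounds, and each produces at most one plan. □

## VI. The General Additive Disturbance

We return to an arbitrary law $p+\epsilon d$. The strategy $\pi*f_t$ uses $t$ only after the first signal, and the waiting time for that signal will identify $t$ with high probability.

*Theorem 6.1:* There is an absolute constant $c_2$ such that every perturbed MDP of Section II satisfies
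$$K(\beta)\le c_2\,mN^5\beta^{-3}\,M(\beta^2/392).$$

*Proof:* Put $\gamma=\beta/7$, $\eta=\gamma^2/2$ and $\xi=\eta/(96N^2)$. Exchanging $p_0$ and $p_1$ shows that it suffices to treat $\epsilon\le1/2$. Two strategies serve $\epsilon=0$ and the interval $(0,\delta)$ of fact ii).

For each remaining $\epsilon$, round $\epsilon/(1-\epsilon)$ upward to a grid point $t=e^{-j\xi}$, with $j\ge0$ an integer. Only finitely many grid points occur.

*Exceptional points.* Let $\mathcal R$ consist of 1 and all ratios $p_0(y|s,a)/p_1(y|s,a)$ of positive entries, so that $|\mathcal R|\le mN^2+1$. Call a grid point $t$ exceptional if $\xi\le t/\rho\le1/\xi$ for some $\rho\in\mathcal R$. There are $O(mN^2\xi^{-1}\ln(1/\xi))$ such points. For each one, take a deterministic strategy optimal at $t/(1+t)$. By Lemma 2.1 it loses at most $4N\xi\le\beta$ at every $\epsilon$ rounded to $t$.

*Approximation by a visible disturbance.* Let $t$ be nonexceptional, so that $t<\xi$. Declare a triple $(s,a,y)$ to be a signal if $p_0(y|s,a)<tp_1(y|s,a)$. Signals satisfy $p_0\le\xi tp_1$, and all other triples satisfy $tp_1\le\xi p_0$.

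Let $\lambda$ equal $p_1$ on signals and 0 elsewhere. Obtain $q$ from $p_0$ by deleting the signals and renormalizing each row. The deleted mass in a row is at most $\xi$. These data depend only on the component of $(0,1)\setminus\mathcal R$ that contains $t$.

The numerators in (2.1) and (5.1) vanish together, and otherwise have a ratio in $[1-\xi,1+\xi]$. Both denominators lie in $[1,1+\xi]$. Allowing for the rounding, every $\epsilon$ rounded to $t$ satisfies
$$e^{-4\xi}\tilde p_t\le p_\epsilon\le e^{4\xi}\tilde p_t.\tag{6.1}$$
Apply Lemma 2.1 to chains with at most $N(N+2)\le3N^2$ states. For every plan $\pi$ we obtain
$$\|J_\epsilon-v_t\|\le\eta/4,\qquad|J_\epsilon(s,\pi*f_t)-\tilde J_t(s,\pi*f_t)|\le\eta/4.\tag{6.2}$$

*Grouping the grid points.* A maximal separated set gives a partition of $(0,1)$ into at most $M(\eta/4)$ types, such that $\|J_\epsilon-J_{\epsilon'}\|\le\eta/2$ within each type. Put $j_0=\lceil\xi^{-1}\ln(16/\gamma^2)\rceil$. Group the nonexceptional points $t=e^{-j\xi}$ according to

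- the component of $(0,1)\setminus\mathcal R$ containing $t$,
- the type of $t/(1+t)$, and
- the residue of $j$ modulo $j_0$.

There are at most $|\mathcal R|\,j_0\,M(\eta/4)$ groups. The points of a group $\mathcal T$ share one model (5.1), and any two differ by a factor of at least $16/\gamma^2$. Together with (6.2), this shows that $\mathcal T$ satisfies (5.2). Proposition 5.1 supplies at most $N+2$ plans for the group.

*Identifying the parameter.* Convert each such plan $\pi$ into a strategy $\hat\pi$ as follows. Follow $\pi$ until the first signal. Let $W$ be the sum of $\lambda(s,a)$ over all steps up to and including the signalling step. At most one $t'\in\mathcal T$ satisfies
$$\gamma/4<t'W<4/\gamma.$$
If there is one, continue with $f_{t'}$. Otherwise continue with any fixed strategy. This rule depends on $\pi$ and $\mathcal T$, but not on $\epsilon$.

Suppose that $\epsilon$ is rounded to $t\in\mathcal T$. Let $h_i$ be the conditional probability of a signal at step $i$, given the history and the current action. By (6.1),
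$$t\lambda(s_i,a_i)/2\le h_i\le2t\lambda(s_i,a_i).$$
The expected sum of the $h_i$, up to and including the first signalling step, is the probability that a signal ever occurs. Hence $E(tW)\le2$, where $W$ includes all steps if there is no signal. So $\Pr(tW\ge4/\gamma)\le\gamma/2$.

Next restrict that sum to the steps at which the running total of $t\lambda$, including the current step, is at most $\gamma/4$. The restricted sum is at most $\gamma/2$ on every trajectory. Thus the probability of a first signal with $tW\le\gamma/4$ is also at most $\gamma/2$.

It follows that $\hat\pi$ and $\pi*f_t$ can be coupled to agree forever with probability at least $1-\gamma$. For the plan that serves $t$, (6.2) now gives
$$J_\epsilon(s,\hat\pi)\ \ge\ \tilde J_t(s,\pi*f_t)-\frac\eta4-\gamma\ \ge\ J_\epsilon(s)-6\gamma-\frac\eta2\ \ge\ J_\epsilon(s)-\beta.$$

The groups contribute at most $(N+2)|\mathcal R|\,j_0\,M(\eta/4)$ strategies, and $\eta/4=\beta^2/392$. Adding the exceptional points gives the stated bound. □

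*Corollary 6.1:* Fix $\beta\in(0,1)$. Let $K^*_S(N)$ and $K^*(N)$ be the largest values of $K_S(\beta)$ and $K(\beta)$ over all additively perturbed MDP's with $N$ states, at most two actions per state, and rewards in $[0,1]$. There are $c,c'>0$, depending only on $\beta$, such that for all sufficiently large $N$,
$$2^{\lfloor N/2\rfloor-3}\le K^*_S(N)\le2^N,\qquad e^{c\sqrt N}\le K^*(N)\le e^{c'\sqrt N\ln N}.$$

*Proof:* The lower bounds are Theorems 3.1 and 3.2. The first upper bound is fact i), and the second follows from Theorems 4.1 and 6.1. □

*Remark 6.1:* We have not determined the constant in the first exponent, or whether the factor $\ln N$ in the second can be removed.
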